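# The limits of conditional calibration for false discovery rate control under Gaussian dependence

Claude

*Autonomous unpublished manuscript*

**Abstract.** Conditional calibration (Fithian and Lei, 2022) controls the false discovery rate (FDR) by holding each of $m$ hypotheses to a contribution of $\alpha/m$. It can always be made to contain the Benjamini–Hochberg (BH) procedure at a level of about $\alpha/\log m$. We determine how far this guarantee can be improved for $z$-statistics with known covariance, as $m\to\infty$ with $\alpha<1/2$ fixed. For one-sided procedures that obey the $\alpha/m$ budget and never reject on a statistic of the wrong sign, the smallest correction factor that works for every covariance is $(1+o(1))\log m/\log\log m$. For this class, the minimax probability of missing a given discovery of BH at level $\alpha/(\log m)^\kappa$ tends to $1$ for $0\le\kappa<1/2$, and to $1-\kappa$ for $1/2<\kappa\le1$. The order $\log m/\log\log m$ is also optimal for conditionally calibrated procedures with no sign restriction, one- or two-sided. Finally, we construct a two-sided problem with equicorrelated signals and independent nulls in which BH is valid and makes polynomially many discoveries. There the dependence-adjusted BH procedure, with any fixed tuning parameter and its usual $q$-value cap, makes none with probability at least $1-\alpha-o(1)$. Without its pruning step, its FDR tends to one.

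## 1 Introduction

Under arbitrary dependence, the BH procedure (Benjamini and Hochberg, 1995) controls the FDR once its level is divided by $L_m=\sum_{r\le m}1/r\sim\log m$ (Benjamini and Yekutieli, 2001). An analyst who knows the dependence should be able to pay less, and Fithian and Lei (2022) introduced conditional calibration for this purpose. Their dBY procedure always contains $\mathrm{BH}(\alpha/L_m)$. Their dBH procedure is about as powerful as $\mathrm{BH}(\alpha)$ in simulations, but it may have to prune its discoveries at random.

This leaves two questions. How much of BH can a calibrated procedure be guaranteed to keep? And how much can pruning cost?

This article answers both for Gaussian statistics with known covariance. The factor $L_m$ can be reduced, but only by a factor of order $\log\log m$, and for one-sided tests with a natural sign restriction we find the leading constant. The lower bound covers every choice of threshold family and rejection-count estimator, and any number of recursive refinements. We also give an example in which pruning is necessary for FDR control and leaves dBH far less powerful than the Bonferroni procedure.

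### 1.1 Multiple testing with a budget for each hypothesis

We observe $Z\sim N_m(\mu,\Sigma)$, where $\Sigma$ is a known positive definite correlation matrix. Write $\phi$ and $\bar\Phi$ for the standard normal density and upper tail. The $p$-values are $p_i=p(Z_i)$. For one-sided tests of $H_i:\mu_i\le0$ we take $p(z)=\bar\Phi(z)$, and for two-sided tests of $H_i:\mu_i=0$ we take $p(z)=2\bar\Phi(|z|)$. Throughout, $\alpha\in(0,1/2)$ is fixed, limits are as $m\to\infty$, and
$$\ell=\log m.$$

Let $R^{\mathrm{BH}(q)}$ be the largest $r\ge0$ such that at least $r$ of the $p$-values are at most $qr/m$. The rejection set $\mathrm{BH}(q)$ consists of the corresponding hypotheses.

A procedure is a rejection set $\mathcal R$, which may depend on $Z$, $\Sigma$, $\alpha$ and an independent random seed. Put $R=|\mathcal R|$ and $V_i=1\{i\in\mathcal R\}$. We call $\mathcal R$ *budgeted* if
$$\mathbb E_\mu\left[\frac{V_i}{R\vee1}\right]\le\frac\alpha m\qquad\text{for all }i\text{ and all }\mu\in H_i.\tag{1}$$
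Summing over the $m_0$ true nulls gives $\mathrm{FDR}\le\alpha m_0/m$.

We call $\mathcal R$ *calibrated* if (1) holds conditionally on $S_i=Z_{-i}-\Sigma_{-i,i}Z_i$. The proof in Fithian and Lei (2022, Section 2.2) shows that every instance of their three-step method with this conditioning statistic is calibrated. A one-sided procedure is *sign-respecting* if it never rejects $H_i$ when $Z_i\le0$.

The statistic $S_i$ is independent of $Z_i$. Given $S_i$, the data lie on the *line of $i$*,
$$Z(t)=Z+(t-Z_i)\Sigma_{\cdot,i},\qquad t\in\mathbb R,$$
so a conditional FDR contribution is a Gaussian integral over $t$.

### 1.2 Corrections for dependence

For arbitrary joint distributions, the factor $L_m$ is sharp for BH (Hommel, 1983; Guo and Rao, 2008). These results use non-Gaussian distributions and concern a procedure that ignores the dependence.

In Gaussian models, Dobriban (2026) showed that two-sided BH can exceed its nominal level, and Lei (2026) showed that the inflation is unbounded as the level tends to zero. Both steer the BH threshold with signals that load on a common factor, a device we borrow. In the other direction, Wei (2026, Theorem 2.1), building on Su (2018), proved that for all $m$, $\mu$ and $\Sigma$,
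$$\mathrm{FDR}(\mathrm{BH}(q))\le2eq\left(1+\log\frac1{2eq}\right)\qquad\text{if }2eq<1.\tag{2}$$
A correction depending only on $\alpha$ therefore suffices to control the total FDR. Our lower bounds show that no such correction can be certified one hypothesis at a time, even after adding further rejections.

Conditional calibration has since been used to improve knockoffs (Luo, Fithian and Lei, 2022) and e-BH (Lee and Ren, 2024). Nguyen and Fithian (2025) identify the most liberal procedure in a class adapted to a dependency graph, and Ramdas (2026) enlarges dBH by spending its unused FDR. We know of no earlier lower bound on the correction needed by all calibrated Gaussian procedures, nor of a calibrated procedure that contains $\mathrm{BH}(\alpha/C)$ for every $\Sigma$ with $C=o(\log m)$.

## 2 The optimal correction

### 2.1 Where the factor comes from

Suppose we want to keep every discovery of $\mathrm{BH}(q)$, where $q=\alpha/C$. Measure position on the line of $i$ by $x=\log(q/p_i)$, so that the relevant range is $0\le x\le\ell$. If the other discoveries disappear as $x$ grows, $H_i$ can remain barely rejected over this whole range. Its contribution is then $q/m$ per unit of $x$, which suggests $C\approx\ell$.

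However, no statistic moves faster than $Z_i$ along this line. Hypotheses that are significant at level $\alpha/C$ stay significant at level $\alpha$ for another $\log C$ units. If we could keep rejecting them, they would pad the denominator in (1), and $H_i$ would pay $q/m$ only once every $\log C$ units. This suggests $C\log C\approx\ell$. To prove it, we must show that padding is affordable for every $\Sigma$, and that no other strategy does better.

### 2.2 Main results

For a given class of procedures, let $C_m^*$ be the infimum of the $C\ge1$ with the following property: for every $\Sigma$, some member of the class contains $\mathrm{BH}(\alpha/C)$ almost surely. The dBY procedure gives $C_m^*\le L_m$ for calibrated procedures.

**Theorem 1** (Optimal correction).

1. *For one-sided, sign-respecting, budgeted procedures,*
$$C_m^*=(1+o(1))\frac{\log m}{\log\log m}.$$
*The same holds with "calibrated" in place of "budgeted".*
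2. *For the class of all calibrated procedures,*
$$(c-o(1))\frac{\log m}{\log\log m}\le C_m^*\le(1+o(1))\frac{\log m}{\log\log m},$$
*where $c=1-\alpha$ for one-sided tests and $c=4(1-\alpha)/9$ for two-sided tests.*

Almost sure containment could fail on events too rare to matter. The next theorem shows that, with a smaller power of $\log m$ as the correction, discoveries are lost with nonvanishing probability. Define
$$M_m(C)=\sup_\Sigma\ \inf_{\mathcal R}\ \sup_{\mu,\,i}\ \mathbb P_\mu\big(i\in\mathrm{BH}(\alpha/C)\setminus\mathcal R\big).$$

**Theorem 2** (Missed discoveries). *Consider one-sided tests, with the infimum taken over either class in Theorem 1(1). If $C=C_m\ge1$ and $\log C/\log\log m\to\kappa$, then*
$$M_m(C)\longrightarrow\begin{cases}1,&0\le\kappa<1/2,\\ 1-\kappa,&1/2<\kappa<1,\\ 0,&\kappa\ge1.\end{cases}$$
*In the lower bounds, the missed hypothesis can be taken to be non-null.*

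**Remark 2.1.** By (2), there is a constant $C$ for which $\mathrm{BH}(\alpha/C)$ controls the FDR at level $\alpha$ in every Gaussian model. Apply Theorem 2 with $\kappa=0$. For a suitable $\Sigma$, every sign-respecting budgeted procedure then has power $o(1)$ against some signal that this valid procedure finds with probability $1-o(1)$.

We use the following notation in the proofs. The normal hazard $h=\phi/\bar\Phi$ satisfies $t\le h(t)\le t_++1$ and $0<h'<1$. Given $q=\alpha/C$, define $z(x)>0$ by
$$p(z(x))=qe^{-x},\qquad x\ge-\log C.$$
Let $\omega=1$ for one-sided tests and $\omega=2$ for two-sided tests. Then $z$ is increasing and concave, and
$$z'=\frac1{h(z)},\qquad|(\log z')'|\le\frac1{z^2},\qquad\phi(z(x))z'(x)=\frac{qe^{-x}}\omega.\tag{3}$$

### 2.3 Lower bounds

We build a model in which groups of hypotheses take turns supporting the rejection of $H_1$. Each group loses significance as fast as Gaussian dependence allows.

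Fix $\eta\in(0,1/10)$ and assume $1\le C\le\ell$. Implicit constants may depend on $\eta$ and $\alpha$. Let $x_+=(1-\eta)\ell$. Let $x_-=\eta\ell$ for one-sided tests and $x_-=(1/9+\eta)\ell$ for two-sided tests. Uniformly on $[x_-,x_+]$ we have $z(x)\sim\sqrt{2x}$.

The construction has a duration $d\ge1$, a period $P\ge d$ and a gap $g>0$, all $O(\log\ell)$. Let $K=\lfloor(x_+-x_-)/P\rfloor$, and for $0\le k<K$ put
$$x_k=x_-+kP,\quad I_k=[x_k,x_k+d),\quad n_k=\lceil(1+\eta)me^{-x_k}\rceil,\quad\theta_k=z(x_k)+z(x_k+d).$$
Write $I=\bigcup_kI_k$. Since $\sum_kn_k=o(m)$, we can choose disjoint groups $G_k\subseteq\{2,\dots,m\}$ of sizes $n_k$. The remaining indices in $\{2,\dots,m\}$ form the *background*.

Let $W\sim N(\theta,1-m^{-2})$, let $\xi_1,\dots,\xi_m$ be independent standard normals independent of $W$, and set
$$Z_1=W+\xi_1/m,\qquad Z_j=\theta_k-W+\xi_j/m\quad(j\in G_k).$$
In the background, set $Z_j=-m+\xi_j$ for one-sided tests and $Z_j=\xi_j$ for two-sided tests.

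This defines one positive definite correlation matrix, and a family of means indexed by $\theta=\mu_1$. The law of $Z$ given $W$ does not depend on $\theta$. Write $\mathbb P_x$ and $\mathbb E_x$ for conditioning on $W=z(x)$.

Suppose $x\in I_k$ and $\max_j|\xi_j|\le\sqrt m$. Then $Z_1$ and all statistics in $G_k$ are at least $z(x_k)-m^{-1/2}$, so their $p$-values are at most $(1+o(1))qe^{-x_k}\le qn_k/m$. Hence
$$\mathbb P_x(1\in\mathrm{BH}(q))=1-o(1)\quad\text{uniformly on }I.\tag{4}$$

Define the *share* of a set $A$ to be $|A\cap\mathcal R|/(R\vee1)$. The expected share of the background given $W$ is at most $\beta+o(1)$, uniformly, in each of the following cases.

- If $\mathcal R$ is one-sided and sign-respecting, take $\beta=0$. With probability $1-o(1)$, no background statistic is positive.
- If $\mathcal R$ is calibrated, take $\beta=\alpha$. Each background hypothesis $j$ is null, $S_j=Z_{-j}$, and $Z_j$ is independent of $(Z_{-j},W)$. So $\mathbb E[V_j/(R\vee1)\mid W]\le\alpha/m$.

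**Lemma 3.** *Let $\mathcal R$ be budgeted and fall under one of these two cases. Suppose $\nu$ satisfies*
$$1+\sum_{l:\ x_l+d+g>x_k}n_l\le\nu me^{-x_k}\qquad\text{for all }k.$$
*Then there are functions $f_1,f_2\ge0$ with $\int_If_1=O(KCe^{-g})$ and $\int_If_2\le(\omega+o(1))C$ such that, uniformly in $k$ and $x\in I_k$,*
$$\mathbb P_x(1\in\mathcal R)\le\beta+o(1)+f_1(x)+\nu e^{x-x_k}f_2(x).\tag{5}$$

*Proof.* Let $s_k(x)$ be the expected share of $G_k$ under $\mathbb P_x$, and set
$$f_1(x)=\sum_k1\{x\ge x_k+d+g\}\,s_k(x),\qquad f_2(x)=me^{-x}\,\mathbb E_x\left[\frac{V_1}{R\vee1}\right].$$
When $1\in\mathcal R$, the shares of any partition of the indices sum to one. For $x\in I_k$, partition them into the background, the groups with $x_l+d+g\le x_k$, and the rest. The last part has at most $\nu me^{-x_k}$ members. Taking expectations gives (5).

At distance $y=O(\sqrt\ell)$ from $\theta$, the density of $W$ is $(1+o(1))\phi(y)$. The budget of $H_1$ at $\theta=0$, together with (3), therefore gives the bound on $\int_If_2$.

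For $f_1$ we use the budgets of the members of $G_k$, which have mean $\theta_k-\theta$. For two-sided tests, take $\theta=\theta_k$. For one-sided tests, take $\theta=\theta_k$ with probability $1/2$, and otherwise draw it uniformly from $[\theta_k,\theta_k+z(\ell)]$. In both cases all of $G_k$ is null, so its expected share is at most $\alpha n_k/m\le2\alpha e^{-x_k}$.

By (3), $z'$ varies by a factor $1+O(\log\ell/\ell)$ within distance $O(\log\ell)$ of $x_k$. Hence
$$y_k:=\theta_k-z(x_k+d+g)=z(x_k-g+o(1)).$$
We claim that, for large $m$, the marginal density of $W$ is at least $\phi(y_k)/3$ at each point $w=z(x)$ with $x_k+d+g\le x\le x_+$.

- If $w\le\theta_k$, then $|w-\theta_k|\le y_k$, and the atom at $\theta_k$ suffices.
- If $w>\theta_k$ and the tests are two-sided, then $w-\theta_k\le z(x_+)-2z(x_k)\le y_k$, because $z(x_+)/z(x_-)$ tends to a limit below $3$. The atom again suffices.
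- If $w>\theta_k$ and the tests are one-sided, the uniform component contributes at least $1/(5z(\ell))$, whereas $\phi(y_k)\le m^{-\eta+o(1)}$.

Since $h(y_k)\asymp h(z(x))\asymp\sqrt\ell$, the density of $z^{-1}(W)$ on this range is at least a constant times $qe^{g-x_k}$. Comparing with the bound $2\alpha e^{-x_k}$ shows that the integral of $s_k$ over the range is $O(Ce^{-g})$. Summing over $k$ finishes the proof. ∎

*Proof of the lower bounds in Theorem 1.* We may assume $C\le\ell$. Choose $d=1/\eta$, $g=(1+\eta)\log\ell$ and $P=d+g$. The sum defining $\nu$ then runs over $l\ge k$, so we can take $\nu=1+\eta+o(1)$.

If $\mathcal R\supseteq\mathrm{BH}(q)$ almost surely, the left side of (5) is $1-o(1)$ by (4). Multiply (5) by $e^{-(x-x_k)}$, integrate over $I_k$, and sum over $k$:
$$K(1-e^{-1/\eta})(1-\beta-o(1))\le O(K\ell^{-\eta})+(1+\eta+o(1))\,\omega C.$$
Here $K\sim(x_+-x_-)/((1+\eta)\log\ell)$. Let $m\to\infty$ and then $\eta\to0$. The resulting lower bound on $C/(\ell/\log\ell)$ is $1-\beta$ for one-sided tests and $4(1-\beta)/9$ for two-sided tests. ∎

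*Proof of the lower bounds in Theorem 2.* Here $\beta=0$, and we choose the parameters as follows.

- For $\kappa<1/2$, take $d=P=1$ and $g=\frac12\log\ell$. Then $\nu=O(\sqrt\ell)$.
- For $1/2<\kappa<1$, take $\eta<1-\kappa$, $d=(1-\kappa-\eta)\log\ell$, $g=(\kappa+\eta)\log\ell$ and $P=\log\ell$. Then $\nu=O(1)$.

In both cases, integrating (5) gives
$$\int_I\mathbb P_x(1\in\mathcal R)\,dx\le o(\ell)+O(KCe^{-g})+O(\nu e^dC)=o(\ell).\tag{6}$$

Now draw $\theta$ uniformly from the middle half of $[z(x_-),z(x_+)]$. This interval has length of order $\sqrt\ell$, so the marginal law of $W$ is within $o(1)$ of the same uniform law in total variation. Under that uniform law, $z^{-1}(W)$ has density proportional to $z'$ on its support. This density is $O(1/\ell)$ and varies by a factor $1+o(1)$ over a period, so $I$ has probability $d/P+o(1)$.

By (4) and (6), the average over $\theta$ of $\mathbb P(1\in\mathrm{BH}(q)\setminus\mathcal R)$ is at least $d/P-o(1)$. Some $\theta>0$ attains this bound. It remains to let $\eta\to0$. ∎

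### 2.4 Upper bounds by padding

We work with one-sided tests and allow $\Sigma$ to be singular. This also covers two-sided tests. Indeed, two-sided $\mathrm{BH}(q)$ coincides with one-sided $\mathrm{BH}(q)$ applied to the $2m$ statistics $(Z,-Z)$. A sign-respecting procedure rejects at most one member of each pair, and the two conditional budgets $\alpha/(2m)$ add up to $\alpha/m$.

For a sign-respecting procedure it suffices to check calibration at $\mu_i=0$, since $\phi(t-\mu_i)\le\phi(t)$ when $\mu_i\le0<t$.

The padding comes from the next lemma, which is proved in Appendix A.1.

**Lemma 4.** *Fix $\eta\in(0,1)$. For every $\Sigma$ there is a randomized, sign-respecting procedure $\mathcal Q$ such that*
$$|\mathcal Q|\ge(1-\eta)R^{\mathrm{BH}(\alpha/\ell^\eta)}$$
*for all data and all values of the seed. Its conditional FDR contributions are $o(\alpha/m)$, uniformly in $\Sigma$, $i$ and $S_i$.*

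Set $g=\log(C/\ell^\eta)$, which will be positive in both applications. Fix $i$ and $S_i$, parameterize the line of $i$ by $t=z(x)$, and let
$$E=\{x:\ i\in\mathrm{BH}(q)\text{ at position }x\}\subseteq[0,\infty).$$

**Lemma 5.** *If $x'\in E$, then $R^{\mathrm{BH}(q)}\ge me^{-x'}$ at position $x'$. Moreover, $|\mathcal Q|\ge(1-\eta)me^{-x'}$ at every position $x\in[x',x'+g]$.*

*Proof.* Let $r$ be the value of $R^{\mathrm{BH}(q)}$ at $x'$, and put $y=\log(m/r)$. Since $qe^{-x'}\le qr/m$, we have $0\le y\le x'$, which is the first claim.

At $x'$ there are $r$ statistics at least $z(y)$. Because $|\Sigma_{ij}|\le1$ and $z$ is concave, between $x'$ and $x$ each of them falls by at most
$$z(x'+g)-z(x')\le z(y)-z(y-g).$$
Their $p$-values at $x$ are therefore at most $qe^gr/m=\alpha r/(m\ell^\eta)$. Thus $R^{\mathrm{BH}(\alpha/\ell^\eta)}\ge r$ at $x$, and Lemma 4 applies. ∎

*Proof of the upper bounds in Theorem 1.* Fix $\eta\in(0,1/10)$, let $C=(1+5\eta)\ell/\log\ell$, and take
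$$\mathcal R=\mathrm{BH}(q)\cup\mathcal Q.$$
Rejections through $\mathcal Q$ contribute $o(\alpha/m)$. Those through $\mathrm{BH}(q)$ contribute $\int_Eqe^{-x}R^{-1}dx$, averaged over the seed.

The range $x>\ell$ contributes at most $q/m$. Cover $[0,\ell]$ by $\lceil\ell/g\rceil$ intervals of length $g$. If one of them meets $E$, let $x'$ be the infimum of the intersection. Applying Lemma 5 to points of $E$ approaching $x'$ gives $R\ge(1-\eta)me^{-x'}$ on the part of the interval beyond $x'$. That interval therefore contributes at most $q/((1-\eta)m)$.

Since $g\sim(1-\eta)\log\ell$, the conditional contribution is at most
$$\left(\frac\ell g+2\right)\frac q{(1-\eta)m}+o\left(\frac\alpha m\right)=\frac{1+o(1)}{(1-\eta)^2(1+5\eta)}\cdot\frac\alpha m.$$
This is below $\alpha/m$ for large $m$, so $\mathcal R$ is calibrated. Let $\eta\to0$. ∎

*Proof of the upper bounds in Theorem 2.* Since $M_m(C)$ is non-increasing in $C$, it suffices to treat $1/2<\kappa<1$. Fix $0<\eta<\kappa-1/2$ and let $d=(1-\kappa+\eta)\log\ell$. Then $d<g$ for large $m$, and $d+g\sim\log\ell$.

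For each $i$, use $S_i$ to compute
$$E_0=\{x\in E\cap[\log^3\ell,\ \ell]:\ E\cap[x-g,x-d]=\emptyset\}.$$
Reject $\mathcal Q$, together with every $i\in\mathrm{BH}(q)$ whose observed position is outside its set $E_0$.

We first check calibration. By the first claim of Lemma 5, the range $x<\log^3\ell$ contributes at most $(q/m)\log^3\ell$. The range $x>\ell$ contributes at most $q/m$. At the other points of $E\setminus E_0$, the second claim gives $R\ge(1-\eta)me^{d-x}$. The total is at most
$$\frac qm\left(\log^3\ell+1+\frac{\ell e^{-d}}{1-\eta}\right)+o\left(\frac\alpha m\right)=o\left(\frac\alpha m\right).$$

Next we bound the probability of $E_0$. No two of its points are at a distance in $[d,g]$, so we can use an elementary argument for sets with missing differences (cf. Cantor and Gordon, 1973). Cover $E_0$ by disjoint intervals $[x,x+d+g)$, each beginning at the infimum of the points not yet covered. The subinterval $(x+d,x+g)$ misses $E_0$. For $y\in[x,x+d)$, at most one of $y$ and $y+g$ lies in $E_0$. So $E_0$ fills at most a fraction $d/(d+g)$ of each interval.

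For $x\ge\log^3\ell$ we have $z(x)\gtrsim\log^{3/2}\ell$. By (3), $z$ maps each covering interval to an interval of length $o(1)$, with $z'$ constant up to a factor $1+o(1)$. Every $N(\mu_i,1)$ density has the same finite total variation. Hence, uniformly in $\mu$ and $S_i$,
$$\mathbb P_\mu(Z_i\in z(E_0)\mid S_i)\le\frac d{d+g}+o(1)=1-\kappa+\eta+o(1).$$
A discovery of $\mathrm{BH}(q)$ is missed only on this event. Let $\eta\to0$. ∎

**Remark 2.2.** In the procedure for Theorem 1, only the padding is random. Every discovery of $\mathrm{BH}(\alpha/C)$ is reported for every value of the seed.

## 3 Example: the cost of pruning

We first recall $\mathrm{dBH}_\gamma(\alpha)$. Let $q_i=\min\{c:i\in\mathrm{BH}(c)\}$ and $\widehat R_i=|\mathrm{BH}(\gamma\alpha)\cup\{i\}|$. Evaluating both along the line of $i$, define
$$g_i^*(c)=\int\frac{1\{q_i(t)\le c\}}{\widehat R_i(t)}\,\phi(t)\,dt,\qquad\mathcal R_+=\{i:\ q_i\le2\alpha,\ g_i^*(q_i)\le\alpha/m\}.$$
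The cap at $2\alpha$ is the one implemented by Fithian and Lei (2022, Section 2.6).

To prune, draw independent uniforms $u_i$. Find the largest $r$ for which at least $r$ members of $\mathcal R_+$ have $u_i\le r/\widehat R_i$, and reject those members.

In the original simulations, pruning was triggered in under 2% of runs in every setting. One might therefore hope that it is harmless, or that omitting it is harmless. The following example rules out both.

Fix any $\rho\in(0,1)$ and any $\tau\in(\tau_0,1)$, where $\tau_0=(1+\rho)/\sqrt{3+\rho}\in(\sqrt\rho,1)$. Set
$$T=\sqrt{2\log m},\quad n=\lfloor m^{1-\rho}\rfloor,\quad a=\tau-\sqrt{(1-\rho)(\tau^2-\rho)},\quad b=\rho\big(\sqrt{3+\rho}-\tau\big).$$
There are $n$ signals with mean $aT$ and $n$ signals with mean $-bT-\sqrt T$. Any two signals have correlation $\rho$. The other $m-2n$ statistics are standard normal, independent of each other and of the signals.

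**Theorem 6.** *In this model, with two-sided tests and any fixed $\gamma\in(0,1]$:*

1. *$\mathrm{BH}(\alpha)$ has FDR at most $\alpha$ and makes $m^{1-\tau^2+o_P(1)}$ rejections. For some $c>0$, the Bonferroni procedure makes at least $m^c$ true rejections with probability tending to one.*
2. *The false discovery proportion of the unpruned set $\mathcal R_+$ tends to one in probability.*
3. *$\mathrm{dBH}_\gamma(\alpha)$ makes $O_P(1)$ rejections, and it makes none with probability at least $1-\alpha-o(1)$.*

The proof is in Appendix A.2. The negative signals play almost no part in the observed BH rejections. But as a positive signal is lowered along its line, they become significant, and the BH cutoff follows that signal over a long stretch. Calibration consequently discards almost all true discoveries of $\mathrm{BH}(\gamma\alpha)$ and keeps all of its false ones. Pruning then removes nearly everything that remains.

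## 4 Discussion

For Gaussian statistics with known covariance, the containment guarantee of dBY is within a factor of order $\log\log m$ of the best possible for a calibrated procedure, and that factor can be gained. In view of (2), the obstruction comes from the fixed budget (1). The data-dependent budgets suggested by Fithian and Lei (2022, Remark 2.1) fall outside our lower bounds.

Our results are asymptotic and concern the worst case. The constants in Lemma 4 are large, and we do not propose the padded procedure for ordinary problem sizes. The matrices in Section 2.3 are nearly singular, whereas those in Theorem 6 have smallest eigenvalue $1-\rho$. Theorem 6 concerns dBH without recursive refinement. We have not determined the leading constants in Theorem 1(2), the behavior at $\kappa=1/2$, or the optimal correction under a fixed lower bound on the eigenvalues of $\Sigma$.

## Appendix A. Proofs

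Notation introduced in each subsection is local to it.

### A.1 Proof of Lemma 4

**Good indices.** Call a member $i$ of a nonempty set $G$ *good in $G$* if some $A\subseteq G$ of size $\lceil\eta|G|\rceil$ satisfies $\sum_{j\in A}\Sigma_{ij}\ge0$. At least $(1-\eta)|G|$ members are good. Otherwise we could form such a set $A$ entirely from members that are not good. This would give $\sum_{i,j\in A}\Sigma_{ij}<0$, contradicting $\Sigma\succeq0$.

**The procedure.** Put $\lambda=\ell^\eta/2$, $J=\lceil\log_2(m\ell^\eta)\rceil$ and $a=2/\eta$. For integers $k\ge0$ define
$$\bar\Phi(t_k)=\alpha2^{-k},\qquad G_k=\{j:Z_j\ge t_k\},\qquad w_k=\min\left\{1,\frac{2^k|G_k|}{\lambda m}\right\}.$$
The $t_k$ are positive, and the gaps $t_{k+1}-t_k$ decrease because $h$ increases.

Let $k^*$ be the least $k\le J$ with $w_k=1$. If there is none, set $\mathcal Q=\emptyset$. Otherwise draw $k\in\{0,\dots,k^*\}$ with probability $w_k^a/\Omega$, where
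$$\Omega=\sum_{l\le k^*}w_l^a\ge1,$$
and let $\mathcal Q$ consist of the good members of $G_k$.

**Size.** Suppose $r=R^{\mathrm{BH}(\alpha/\ell^\eta)}\ge1$. Choose $0\le l\le J$ with $2^{-l-1}<r/(m\ell^\eta)\le2^{-l}$. Then $|G_l|\ge r>\lambda m2^{-l}$, so $k^*\le l$. Every set that can be drawn contains $G_l$, and hence $|\mathcal Q|\ge(1-\eta)r$.

**Contribution.** Fix a line of $i$. Let $E_k\subseteq[t_k,\infty)$ be the set of $t$ at which $k^*$ exists, $k\le k^*$, and $i$ is a good member of $G_k$. When $k$ is drawn, $|\mathcal Q|\ge(1-\eta)\lambda m2^{-k}w_k$. The conditional contribution is therefore at most
$$\frac1{(1-\eta)\lambda m}\sum_{k=0}^J2^k\int_{E_k}\frac{w_k(t)^{a-1}}{\Omega(t)}\,\phi(t)\,dt.\tag{7}$$

Let $D=\lceil\log_2(2J)\rceil$, which is at most $J$ for large $m$. The ranges $t\ge t_{k+D}$ add at most $\alpha(J+1)2^{-D}\le\alpha$ to the sum in (7).

For the remaining ranges, put $E_k'=E_k\cap[t_k,t_{k+D})$. Let $b_k$ be the maximum of $w_k$ on $E_k'$, with $b_k=0$ if this set is empty, and let $B_k=1+\sum_{l\le k}b_l^a$. We claim that, for a constant $c_\eta$,
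$$B_k\le c_\eta D^a\,\Omega(t)\qquad\text{for all }t\in E_k'.\tag{8}$$

Take $t\in E_k'$ and $1\le l\le k-D$ with $b_l>0$, and choose $t'\in E_l'$ attaining $b_l$. With $\Delta=t_{l+1}-t_l$, we have
$$0<t-t'\le(J+D)\Delta\le2^D\Delta.$$
Let $A\subseteq G_l(t')$ witness that $i$ is good at $t'$. For $j\in A$, set
$$y_j=\frac{Z_j(t)-Z_j(t')}\Delta=\frac{\Sigma_{ij}(t-t')}\Delta.$$
These numbers have nonnegative average and are at most $2^D$, so
$$y_j\le-1+(D+1)1\{y_j\ge-1\}+2^D1\{y_j\ge D\}.$$
Averaging over $A$ leaves two possibilities.

- A fraction at least $1/(2(D+1))$ of $A$ has $y_j\ge-1$. These indices lie in $G_{l-1}(t)$, since $t_l-\Delta\ge t_{l-1}$. Thus $w_{l-1}(t)\ge\eta b_l/(4(D+1))$.
- A fraction at least $2^{-D-1}$ of $A$ has $y_j\ge D$. These indices lie in $G_{l+D}(t)$, since $t_l+D\Delta\ge t_{l+D}$. Thus $w_{l+D}(t)\ge\eta b_l/2$.

Both $l-1$ and $l+D$ lie between $0$ and $k\le k^*(t)$, and each index arises from at most two values of $l$. Hence
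$$\sum_{l=1}^{k-D}b_l^a\le2\left(\frac{4(D+1)}\eta\right)^a\Omega(t).$$
The other terms of $B_k$ total at most $D+2$, and $\Omega\ge1$. This proves (8).

The sum in (7) is thus at most $\alpha+\alpha c_\eta D^a\sum_kb_k^{a-1}/B_k$. Splitting according to whether $b_k\le J^{-1/a}$, we get
$$\sum_{k=0}^J\frac{b_k^{a-1}}{B_k}\le2J^{1/a}+J^{1/a}\sum_{k=0}^J\frac{b_k^a}{B_k}\le J^{1/a}\big(2+\log(J+2)\big).$$
The last step uses $b_k^a/B_k\le\log(B_k/B_{k-1})$, with $B_{-1}=1$. Since $J=O(\ell)$ and $D=O(\log\ell)$, expression (7) is at most $\ell^{-\eta/2+o(1)}\alpha/m$. ∎

### A.2 Proof of Theorem 6

Let $\sigma=\sqrt{1-\rho}$, and write the signals as $Z_j=\mu_j+\sqrt\rho\,W+\sigma\xi_j$ with $W$ and the $\xi_j$ independent standard normals. Define
$$U(y)=y-\sigma\sqrt{y^2-\rho},\qquad\sqrt\rho\le y\le1.$$
This function is strictly convex and strictly decreasing. Direct calculation gives
$$U(1)=\rho,\qquad U'(\tau_0)=-\rho,\qquad a=U(\tau),\qquad b=U(\tau_0)-\rho(\tau-\tau_0).$$
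In particular $a>\rho$ and $0<b<a$.

**Step 1: Exceedance counts.** Shift all signals by a common amount $s$, and allow one coordinate to be altered arbitrarily. Let $N(x)$ count the statistics with absolute value at least $x$. Put
$$v_+=aT+\sqrt\rho\,W+s,\qquad v_-=bT+\sqrt T-\sqrt\rho\,W-s,\qquad r(x,v)=\frac{n\bar\Phi((x-v)/\sigma)}{mp(x)}.$$

For $k\le m$ independent standard normals, the number exceeding $y$ is $k\bar\Phi(y)+O(\sqrt{k\bar\Phi(y)\ell}+\ell)$, simultaneously in $y$, with probability $1-o(1)$. This follows from Bernstein's inequality and a union bound over the quantiles of order $j/k$.

Apply this to both tails of the nulls and of each signal class. Fix $\tau'\in(\tau,1)$, so that $mp(\tau'T)$ grows as a power of $m$. Then, uniformly in $s$ and $0\le x\le\tau'T$,
$$\frac{N(x)}{mp(x)}=(1+o(1))\big(1+r(x,v_+)+r(x,-v_+)+r(x,v_-)+r(x,-v_-)\big).\tag{9}$$
We work on this event and on $\{|W|\le M\}$, for an arbitrary fixed $M$, and let $M\to\infty$ at the end.

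For $0\le x\le T$ and $v=O(T)$,
$$\log r(x,v)=\tfrac12\big(x^2-\rho T^2-(x-v)_+^2/\sigma^2\big)+O(\log T).\tag{10}$$
We need two facts, for fixed $y\in(\sqrt\rho,1)$.

**(A)** If $\limsup v/T<U(y)$, then $r(x,v)\to0$ uniformly for $0\le x\le yT$. Indeed, since $U$ is decreasing, the leading term of (10) is at most a negative constant times $T^2$ on this range.

**(B)** For $(x/T,v/T)$ in a fixed small neighborhood of $(y,U(y))$, both $\partial_x\log r(x,v)$ and $-\partial_x\log\bar\Phi((x-v)/\sigma)$ lie between positive constant multiples of $T$. This follows from
$$\partial_x\log r=h(x)-\sigma^{-1}h((x-v)/\sigma)$$
and $0<\sqrt{y^2-\rho}/\sigma<y$.

**Step 2: BH on the observed data.** Take $s=0$ and a small $\epsilon>0$. By (A), all terms $r$ in (9) other than $r(x,v_+)$ tend to zero on $[0,(\tau+\epsilon)T]$. That term also tends to zero on $[0,(\tau-\epsilon)T]$. On the remaining interval (B) applies, and (10) gives $\log r(\tau T,v_+)=O(T)$.

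For fixed $c\in(0,1)$, the cutoff $x_c$ of $\mathrm{BH}(c)$ is the least $x$ with $N(x)\ge mp(x)/c$. Writing $R_c=R^{\mathrm{BH}(c)}$, we conclude that $r(x_c,v_+)\to1/c-1$, that $x_c=\tau T+O(1)$, and that
$$R_c=\frac{mp(x_c)}c\sim\frac{n\bar\Phi((x_c-v_+)/\sigma)}{1-c}.$$
Altering one coordinate changes $x_c$ by $o(1/T)$, and so changes $R_c$ by a factor $1+o(1)$. With $\widehat R=R_{\gamma\alpha}$, fact (B) also gives
$$R_{2\alpha}=O(\widehat R),\qquad\lim_{\delta\to0}\limsup_{m\to\infty}R_\delta/\widehat R=0.\tag{11}$$

In particular $R_\alpha=m^{1-\tau^2+o(1)}$. Each null is independent of all other statistics, so the usual leave-one-out argument (Fithian and Lei, 2022, Section 2.1) shows that BH has FDR $\alpha m_0/m$. The Bonferroni cutoff is $(1+o(1))T$, and the number of positive signals above it is $m^{\sigma^2-(1-a)^2/\sigma^2+o(1)}$. The limiting exponent is positive because $\rho<a<1$. This proves Claim 1.

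**Step 3: Calibration discards the signals.** Fix $\delta\in(0,\gamma\alpha)$. At most $R_\delta$ signals have $q_i\le\delta$. Any other signal in $\mathcal R_+$ has $x_{2\alpha}\le|Z_i|<x_\delta$. By Steps 1 and 2, all but $o(\widehat R)$ of these have $Z_i>0$, and hence $Z_i=\tau T+O(1)$.

We show that $g_i^*(\delta)>\alpha/m$ for every such $i$ once $m$ is large. Since $g_i^*$ is non-decreasing and $q_i>\delta$, this excludes $i$ from $\mathcal R_+$.

On the line of $i$, the common shift is $s=\rho(t-Z_i)$, so
$$v_-(t)=U(\tau_0)T-\rho(t-\tau_0T)+\sqrt T+O(1).$$
Consider $t\in J=[\tau_0T,(\tau_0+\epsilon)T]$, for a new small $\epsilon<\tau-\tau_0$. There,
$$v_+/T\le a+o(1),\qquad-v_+/T\le U(\tau_0)-a-b+o(1),\qquad-v_-<0.$$
For small $\epsilon$, (A) shows that the three corresponding terms of (9) tend to zero on $[0,(\tau_0+\epsilon)T]$.

Let $\psi(t)=\log r(t,v_-(t))$. At the left end of $J$, (10) shows that $\psi$ is positive and of order $T^{3/2}$. At the right end, $\psi\to-\infty$ by (A), since strict convexity gives $U(\tau_0)-\rho\epsilon<U(\tau_0+\epsilon)$. In between,
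$$\psi'(t)=t-\frac{1+\rho}{\sigma^2}\,(t-v_-(t))+O(1).$$
At $t=\tau_0T$ the term of order $T$ vanishes, because $U'(\tau_0)=-\rho$. So $|\psi'|\le c_1\epsilon T$ on $J$ for large $m$. Here and below, the constants $c_j$ may depend on $\delta$ but not on $\epsilon$.

It follows that $J$ contains an interval $J'$ of length at least $1/(c_1\epsilon T)$ on which
$$2/\delta\le r(t,v_-(t))\le2e/\delta.$$
For $t\in J'$, the lower bound and (9) give $N(t)\ge mp(t)/\delta$, so $q_i(t)\le\delta$.

The upper bound, with (B) near $\tau_0$ and (A) below that neighborhood, gives $r(x,v_-(t))\le1/2$ for all $0\le x\le t-c_2/T$. On this range the ratio (9) is below $2<1/(\gamma\alpha)$. The cutoff of $\mathrm{BH}(\gamma\alpha)$ is therefore at least $t-c_2/T$, and $\widehat R_i(t)\le c_3mp(t)$. Consequently
$$g_i^*(\delta)\ge\int_{J'}\frac{h(t)}{2c_3m}\,dt\ge\frac{\tau_0}{2c_1c_3\epsilon\,m},$$
which exceeds $\alpha/m$ when $\epsilon$ is small. Letting $\delta\to0$ and using (11), we find that $\mathcal R_+$ contains $o(\widehat R)$ signals.

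**Step 4: Calibration keeps the nulls.** On the line of a null $i$, no other statistic moves. Let $R_i^0$ be the number of rejections of $\mathrm{BH}(\gamma\alpha)$ when $p_i$ is set to zero. By Step 2, $R_i^0=(1+o(1))\widehat R$ uniformly in $i$.

The leave-one-out argument gives $g_i^*(\gamma\alpha)=\gamma\alpha/m\le\alpha/m$. Hence $\mathcal R_+$ contains every null in $\mathrm{BH}(\gamma\alpha)$. There are $(1+o(1))mp(x_{\gamma\alpha})=(\gamma\alpha+o(1))\widehat R$ of these. Together with Step 3, this proves Claim 2.

In the other direction, $\widehat R_i(t)\le R_i^0$ for all $t$, and $q_i(t)\le q_i$ whenever $p(t)\le p_i$. So $g_i^*(q_i)\ge p_i/R_i^0$. Every null in $\mathcal R_+$ therefore has $p_i\le(\alpha+o(1))\widehat R/m$. The null counts from Step 1 and the signal count from Step 3 now give
$$\vartheta:=|\mathcal R_+|/\widehat R\le\alpha+o(1).$$

**Step 5: Pruning.** Since $\widehat R_i\ge\widehat R$, the number of survivors is at most the number of rejections of $\mathrm{BH}(\vartheta)$ applied to the $|\mathcal R_+|$ independent uniforms $u_i$. By the equality of Simes (1986), that number is positive with conditional probability $\vartheta$. By the Chernoff bound, it is at least $k$ with conditional probability at most
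$$\sum_{k\le r\le|\mathcal R_+|}\mathbb P\big(\mathrm{Bin}(|\mathcal R_+|,r/\widehat R)\ge r\big)\le\sum_{r\ge k}(\vartheta e^{1-\vartheta})^r.$$
As $\vartheta\le1/2$ for large $m$, this tends to zero uniformly as $k\to\infty$. Claim 3 follows. ∎
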